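\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand\ls{\underline{\sigma}}
\newcommand\us{\overline{\sigma}}
\newcommand\lmu{\underline{\mu}}
\newcommand\umu{\overline{\mu}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\cB{\mathcal{B}}
\newcommand\cS{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Autoregression under mean and variance uncertainty:\\ the exact min-max risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Yao asked whether a regression parameter can be estimated consistently when the intercept is only known to lie in an interval $[\lmu,\umu]$ and the error is G-normal with variance in $[\ls^2,\us^2]$. Their estimator needs both to be constant over long groups of observations. We answer the question for autoregressions with no such restriction. One estimator, which uses none of the four bounds, is strongly consistent for every position of the characteristic roots. It attains the local min-max mean squared error, which for $T$ observations is asymptotically $(\umu-\lmu)^2V/(8\ls^2\log T)$. In the stable case $V$ is the classical asymptotic variance. The two types of uncertainty interact. If the variance is known and the intercepts form a deterministic sequence, the risk in the stable case drops to $O\{(\log\log T/\log T)^2\}$. Under any amount of variance uncertainty, deterministic intercepts are exactly as harmful as intercepts that react to the data, down to the constant. We also find the optimal rates at unit roots and the exact boundary for testing the random walk hypothesis.
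\end{abstract}

\section{Introduction}

The classical theory of autoregression is well developed. For martingale difference errors with mild moment conditions, least squares is strongly consistent wherever the characteristic roots lie \cite{LW83}. Its error has order $T^{-1/2}$ in the stable case, and is smaller in the directions attached to unit roots \cite{CW88}. These results require the conditional mean of the errors to be specified exactly.

Peng's theory of sublinear expectation \cite{Peng19} allows this requirement to be dropped. An uncertain mean is described by a maximal distribution, and an uncertain variance by a G-normal distribution. Yang and Yao \cite{YY} brought both into regression through the model
\begin{equation}\label{eq:model}
y_t=\beta^\top x_t+\eta_t+\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
where $\eta_t$ ranges over $[\lmu,\umu]$ and $\varepsilon_t$ is G-normal with variance interval $[\ls^2,\us^2]$. Their guiding question is whether $\beta\in\R^q$ remains consistently estimable. They construct an estimator for data that arrive in long groups with constant intercept and variance, and apply it to an autoregression for the S\&P 500 Index. Li and Yang \cite{LY} give another estimator for grouped data. They name as an open direction the full sublinear model, in which the disturbances are only assumed independent in Peng's sense. There the intercept and the variance may change at every step.

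For bounded covariates the answer in the full model is negative. With $\mu_0=(\lmu+\umu)/2$ and $v$ small, the pairs $(\beta,\mu_0)$ and $(\beta+v,\mu_0-v^\top x_t)$ produce the same data. In this paper we study the autoregression
\begin{equation}\label{eq:ar}
x_t=(y_{t-1},\dots,y_{t-q})^\top,\qquad x_1\text{ fixed}.
\end{equation}
Its covariates are unbounded, but they are driven by the uncertain terms themselves. Least squares fails here. If $q=1$, $\beta=0$, $\eta_t=\mu_0+(-1)^ta$ and the errors are $N(0,\sigma^2)$, then the least squares slope, on the whole sample or on a long block, tends to $-a^2/(a^2+\sigma^2)$.

Our main result, Theorem~\ref{th:main}, is that $\beta$ can nevertheless be estimated, and that the local min-max risk for a linear functional $c^\top\beta$ is
\begin{equation}\label{eq:risk}
\frac{(\umu-\lmu)^2}{8\ls^2}\cdot\frac{c^\top V(\beta)c+o(1)}{\log T}.
\end{equation}
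For stable $\beta$, the matrix $V(\beta)$ is the classical asymptotic covariance of least squares. The formula also covers unit and explosive roots. The least favourable variance is the \emph{lower} one, because the information comes from the largest excursions of the series.

One might attribute the slow rate to intercepts that respond to past observations. When the variance is known, such feedback does matter (Theorem~\ref{th:gauss}). But as soon as $\ls<\us$, formula \eqref{eq:risk} holds unchanged for deterministic intercept sequences. The table gives the order of the min-max estimation error for a stable autoregression. Its first row is classical, and its three entries $(\log T)^{-1/2}$ carry the same constant.

\begin{center}
\begin{tabular}{lcc}
\toprule
Intercept & $\ls=\us$ & $\ls<\us$\\
\midrule
constant & $T^{-1/2}$ & $T^{-1/2}$\\
any deterministic sequence & $O(\log\log T/\log T)$ & $(\log T)^{-1/2}$\\
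any adapted sequence & $(\log T)^{-1/2}$ & $(\log T)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

Earlier work on regression under sublinear expectation assumes a finite family of error laws \cite{Lin16,Lin17} or consecutive homogeneous groups \cite{YY,LY}. In system identification, arbitrary roots are treated for centred noise in \cite{SR}. Adversarial disturbances are handled with the help of observed random inputs in \cite{SBR}, and under the assumption that they act only at some of the times in \cite{KL}. Our weights have the form found by Sacks and Ylvisaker \cite{SY} for approximately linear models with a fixed design; see also Donoho \cite{Do}. The fixed-design analysis does not apply here, since the weights depend on all the errors. Recovering a parameter from extreme covariates is known in econometrics as identification at infinity \cite{Ch}. Other borrowed tools are credited where they are used.

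Section~\ref{sec:model} defines the model and states the risk formula. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:app} applies it to unit roots. Appendix~\ref{app:prelim} collects facts on G-normal errors. The proofs of the main results are in Appendix~\ref{app:proofs}.

\section{Autoregression under distribution uncertainty}\label{sec:model}

Throughout, $\lmu<\umu$, $0<\ls\le\us$, and $c\in\R^q\setminus\{0\}$ is fixed. We write
\[
a=(\umu-\lmu)/2,\qquad \ell=\log T,\qquad u_t=\eta_t+\varepsilon_t .
\]
The Euclidean norm is $|\cdot|$, and $|\cdot|_1$ is the sum of absolute values.

A \emph{scenario} $P$ consists of a filtered probability space with an $(\F_s)$-Brownian motion $B$, a progressively measurable process $\theta$ with values in $[\ls,\us]$, and $\F_t$-measurable variables $\eta_t\in[\lmu,\umu]$. The errors are
\[
\varepsilon_t=\int_{t-1}^t\theta_s\,dB_s .
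\]
Let $\cP$ be the family of all scenarios, and $\cP^\circ$ the subfamily in which $(\eta_t)$ is a deterministic sequence. A parameter $\beta$ and a scenario determine the data through \eqref{eq:model}--\eqref{eq:ar}. The sublinear expectation of the full model is $\mathbb E_\beta=\sup_{P\in\cP}E_{\beta,P}$. For $U\subset\R^q$ the min-max risk is
\[
R_T(U)=\inf_{\tilde\gamma}\,\sup_{b\in U}\,\mathbb E_b\big[(\tilde\gamma-c^\top b)^2\big].
\]
The infimum is over all estimators, which may use $U$ and the four bounds. Define $R_T^\circ(U)$ in the same way with $\cP^\circ$ in place of $\cP$, so that $R^\circ_T\le R_T$.

For $v\in\R^q$ put $v(z)=\sum_{j=1}^qv_jz^j$, and let $\chi_\beta(z)=1-\beta(z)=\prod_{i=1}^q(1-\lambda_iz)$. The $\lambda_i$ are the \emph{roots} of $\beta$, and $\beta$ is \emph{stable} if all $|\lambda_i|<1$. The roots are the eigenvalues of the companion matrix $A$ in $x_{t+1}=Ax_t+Hu_t$, where $H=(1,0,\dots,0)^\top$. With $g_k=g_k(v)=v^\top A^{k-1}H$ we have
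\begin{equation}\label{eq:ma}
v^\top x_t=v^\top A^{t-1}x_1+\sum_{k=1}^{t-1}g_ku_{t-k},\qquad \sum_{k\ge1}g_kz^k=\frac{v(z)}{\chi_\beta(z)} .
\end{equation}
Define
\[
\|v\|_{m,\beta}^2=\sum_{k=1}^mg_k^2=v^\top\Gamma_m(\beta)v ,
\]
and let $\|v\|_{\infty,\beta}\in[0,\infty]$ be the limit as $m\to\infty$. The matrix $(H,AH,\dots,A^{q-1}H)$ is triangular with unit diagonal, so $\Gamma_m(\beta)$ is invertible for $m\ge q$. The inverses decrease to a limit $V(\beta)$, and by compactness
\begin{equation}\label{eq:V}
c^\top V(\beta)c=\max\{(c^\top v)^2:\|v\|_{\infty,\beta}\le1\}.
\end{equation}
The rank of $V(\beta)$ is the number of roots inside the unit circle. For $q=1$, $V(\beta)=(1-\beta^2)^+$.

For $0<\kappa<1/2$, let $\cB_\kappa$ be the compact set of $\beta$ whose roots have moduli in $[0,1]\cup[1+\kappa,1/\kappa]$. Every $\beta\in\R^q$ lies in some $\cB_\kappa$.

The following lemma is the source of the interaction between the two uncertainties. It says that variance uncertainty can turn a drift that depends on the past into one that is fixed in advance, with an arbitrarily small increase in amplitude.

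\begin{lemma}\label{lem:key}
Let $\ls<\sigma<\us$ and $0<a_1<a_2<a$. Let $(g_k)_{k\ge1}$ be any real sequence with $\sum g_k^2=1$ and $\sum|g_k|^{1/2}<\infty$. Put $h=a_1/(\sigma\sqrt{2\ell})$, and let $e_1,\dots,e_T$ be independent $N(0,\sigma^2)$. There is a finite mixture of scenarios in $\cP^\circ$, each satisfying $\max_t|\eta_t-\mu_0|\le a_2$, under which the law of $(u_t)_{t\le T}$ is within $o(1)$ in total variation of the law of
\[
\Big(\mu_0+e_t+h\sum_{k=1}^{t-1}g_ke_{t-k}\Big)_{t\le T},\qquad T\to\infty .
\]
\end{lemma}

\begin{theorem}\label{th:main}
Let $\beta\in\cB_\kappa$ and $U_\rho=\{b\in\cB_\kappa:|b-\beta|\le\rho\}$.
\begin{enumerate}
\item[(i)] We have
\[
\lim_{\rho\downarrow0}\liminf_{T\to\infty}\,(\log T)R_T(U_\rho)
=\lim_{\rho\downarrow0}\limsup_{T\to\infty}\,(\log T)R_T(U_\rho)
=\frac{(\umu-\lmu)^2}{8\ls^2}\,c^\top V(\beta)c .
\]
\item[(ii)] If $\ls<\us$, the same holds with $R^\circ_T$ in place of $R_T$.
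\end{enumerate}
The limit is attained by the estimator $\hat\gamma_T$ of Section~\ref{sec:est}, which uses none of $\lmu,\umu,\ls,\us,\kappa,U_\rho$.
\end{theorem}

When $\ls<\us$, the formula therefore holds for every family between $\cP^\circ$ and $\cP$. In particular it does not depend on the order of sublinear independence between $\eta_t$ and $\varepsilon_t$. The condition $\ls<\us$ in (ii) cannot be removed.

\begin{theorem}\label{th:gauss}
If $\ls=\us$ and $\beta$ is stable, then for a sufficiently small ball $U$ around $\beta$,
\[
R_T^\circ(U)=O\big\{(\log\log T/\log T)^2\big\}.
\]
\end{theorem}

These three statements are proved in Appendices~\ref{pf:key}--\ref{pf:gauss}.

\section{A consistent and efficient estimator}\label{sec:est}

The estimator of $c^\top\beta$ is computed in two steps.

\medskip\noindent\textbf{Step 1. Weights.} Solve the convex program
\begin{equation}\label{eq:prog}
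\omega_T=\min\Big\{|w|_1+\ell\,|w|:\ w\in\R^T,\ \sum_{t=1}^Tw_tx_t=c,\ \sum_{t=1}^Tw_t=0\Big\}.
\end{equation}
When the program is feasible its minimizer is unique, since two minimizers must be positive multiples of each other.

\medskip\noindent\textbf{Step 2. Estimate.} Let $\hat\gamma_T$ be $\sum_tw_ty_t$, truncated to $[-\ell,\ell]$. If \eqref{eq:prog} is infeasible, put $\hat\gamma_T=0$ and $\omega_T=\infty$.

\medskip
The construction rests on three observations.
\begin{enumerate}
\item[(i)] The intercepts contribute at most $a|w|_1$ to the error. This is small when the weights sit on extreme covariates.
\item[(ii)] The term $\ell|w|$ spreads the weights over enough observations to average out the errors. Observations are thus grouped by the position of $x_t$, whereas moving blocks group them by time.
\item[(iii)] In every scenario the errors produce many excursions of size nearly $\ls\sqrt{2\log T}$, which a bounded intercept cannot cancel.
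\end{enumerate}

\begin{theorem}\label{th:upper}
Fix $\kappa$ and $\delta\in(0,1)$. There is $T_0$ such that for all $T\ge T_0$, $\beta\in\cB_\kappa$ and $P\in\cP$, the following hold with probability at least $1-T^{-2}$. The program \eqref{eq:prog} is feasible,
\begin{equation}\label{eq:ci}
|\hat\gamma_T-c^\top\beta|\le a\,\omega_T,
\end{equation}
and for every integer $m\in[q,\ell^2]$,
\begin{equation}\label{eq:omega}
\omega_T\big\{(1-\delta)\ls\sqrt{2\ell}-a\sqrt m\big\}\le(1+\delta)\big\{c^\top\Gamma_m(\beta)^{-1}c\big\}^{1/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:upper}. Since $\omega_T$ is observable, \eqref{eq:ci} gives a confidence interval whenever an upper bound on $a$ is available. Apply the Borel--Cantelli lemma for fixed $m$ and $\delta$, then let $m\to\infty$ and $\delta\to0$. This gives the following.

\begin{corollary}
For every $\beta\in\R^q$ and in every scenario, almost surely,
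\[
\limsup_{T\to\infty}\sqrt{\log T}\,|\hat\gamma_T-c^\top\beta|\le\frac{\umu-\lmu}{2\sqrt2\,\ls}\big\{c^\top V(\beta)c\big\}^{1/2}.
\]
Taking for $c$ the coordinate vectors gives a strongly consistent estimator of $\beta$.
\end{corollary}

\section{Applications}\label{sec:app}

\subsection{Estimation at unit roots}

At a unit root $c^\top V(\beta)c$ can vanish, and a faster rate is then possible. Let $\cS$ be the set of $\beta$ with all $|\lambda_i|\le1$. Put $n=\lceil\log T\rceil$ and
\[
r_T(\beta)^2=c^\top\{n\Gamma_n(\beta)\}^{-1}c .
\]

\begin{theorem}\label{th:unit}
There is a constant $C$ such that the following hold for all large $T$ and all $\beta\in\cS$.
\begin{enumerate}
\item[(i)] $\mathbb E_\beta[(\hat\gamma_T-c^\top\beta)^2]\le Cr_T(\beta)^2$.
\item[(ii)] If $\lmu<0<\umu$, there is $\beta'\in\cS$ with $|\beta'-\beta|\le C/\sqrt n$ and $r_T(\beta')\le Cr_T(\beta)$ such that $R_T(\{\beta,\beta'\})\ge r_T(\beta)^2/C$.
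\end{enumerate}
\end{theorem}

A classical Gaussian autoregression started at zero has Fisher information $\sum_{m<n}\Gamma_m(\beta)$ after $n$ observations. By Lemma~\ref{lem:compare}(a) this is comparable to $n\Gamma_n(\beta)$. So when $\lmu<0<\umu$, a sample of size $T$ under model uncertainty is worth about $\log T$ classical observations, uniformly over $\cS$.

For example, let $\chi_\beta(z)=(1-z)^q$ and $c=(1,\dots,1)^\top$. Then $g_k(v)$ ranges over the polynomials in $k$ of degree less than $q$, and the coefficient of $k^{q-1}$ is $c^\top v/(q-1)!$. Hence the optimal rate for $\beta_1+\dots+\beta_q$ is $(\log T)^{-q}$.

\subsection{Testing the random walk hypothesis}

Let $q=1$ and $[\lmu,\umu]=[-a,a]$. For $\tau>0$ consider
\[
H_0:\beta=1\qquad\text{against}\qquad H_1:-1\le\beta\le1-\tau/\log T .
\]
The error of a test is the sum of its two error probabilities, each maximized over the parameter and over $\cP$.

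\begin{theorem}\label{th:test}
Let $\tau^*=(\umu-\lmu)^2/\ls^2$. If $\tau<\tau^*$, the error of every test is at least $1-o(1)$. If $\tau>\tau^*$, the error tends to zero for the test that accepts $H_0$ exactly when
\[
|\hat\gamma_T-1|\le a\omega_T<\tau/(2\log T),
\]
where $\hat\gamma_T$ and $\omega_T$ are computed with $c=1$.
\end{theorem}

Theorems~\ref{th:unit} and \ref{th:test} are proved in Appendices~\ref{pf:unit} and \ref{pf:test}.

\section{Conclusion}

In the full sublinear model, the coefficients of any autoregression can be estimated consistently, and \eqref{eq:risk} gives the exact first-order risk. In the stable case, polynomial rates therefore require a further assumption, such as the grouping in \cite{YY}. Under variance uncertainty, assuming only that the intercepts are unaffected by the data does not improve even the constant.

Some questions are not settled here. Our bounds are not uniform over roots that approach the unit circle from outside. The lower bounds of Section~\ref{sec:app} use adapted intercepts. We do not claim that the rate in Theorem~\ref{th:gauss} is sharp.

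\appendix

\section{Preliminaries on G-normal errors}\label{app:prelim}

By the control representation of G-expectation \cite{DHP,Peng19}, the supremum over $\cP$ makes the pairs $(\eta_t,\varepsilon_t)$ independent and identically distributed in Peng's sense, with maximal and G-normal marginals. Our proofs use only the definition of a scenario.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and $\phi_\sigma$ the $N(0,\sigma^2)$ density. For $\F_{t-1}$-measurable $k_t$, the exponential inequality for continuous local martingales gives
\begin{equation}\label{eq:exp}
P\Big(\Big|\sum_{t\le T}k_t\varepsilon_t\Big|\ge x,\ \sum_{t\le T}k_t^2\le D^2\Big)\le2\exp\{-x^2/(2\us^2D^2)\}.
\end{equation}
The matching lower bound below is a form of the explicit G-normal distribution function of Peng, Yang and Yao \cite{PYY}. We include a short proof.

\begin{lemma}\label{lem:tail}
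For deterministic $g\in\R^m$, integer $s\ge0$ and $z\ge0$, in every scenario,
\[
P\Big(\sum_{k=1}^mg_k\varepsilon_{s+k}\ge z\ls|g|\ \Big|\ \F_s\Big)\ge\frac{2\ls}{\ls+\us}\,\bar\Phi(z).
\]
\end{lemma}

\begin{proof}
We may assume $g_m\ne0$. Let $\varsigma(x)$ equal $\ls$ for $x\ge0$ and $\us$ for $x<0$. Let $F$ be the distribution function with density $2\phi(x/\varsigma(x))/(\ls+\us)$. Then $F\in C^2$ and $F''(x)=-xF'(x)/\varsigma(x)^2$.

Put $g(r)=g_k$ on $(s+k-1,s+k]$, and
\[
M_r=\int_s^rg\theta\,dB,\qquad D_r=\int_r^{s+m}g^2,\qquad \xi_r=(z\ls|g|-M_r)/\sqrt{D_r}.
\]
By It\^o's formula the drift of $F(\xi_r)$ is
\[
\frac{g(r)^2}{2D_r}\,\xi_rF'(\xi_r)\{1-\theta_r^2/\varsigma(\xi_r)^2\}\le0 .
\]
So $F(\xi_r)$ is a bounded supermartingale. Letting $r\uparrow s+m$, Fatou's lemma gives $P(M_{s+m}<z\ls|g|\mid\F_s)\le F(z\ls)$, which is the claim.
\end{proof}

The next lemma describes a set of laws that one error can have. It uses the embedding of Bass \cite{Bass}; see also \cite{AS}.

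\begin{lemma}\label{lem:embed}
Let $\ls<\sigma<\us$. There is $\delta>0$ with the following property. Suppose that $\nu$ and $f$ are probability densities, $\log(\nu/\phi_\sigma)$ is $\delta$-Lipschitz, and $|\log(f/\nu)|\le\delta$. Let $Q_f$ be the increasing map that sends $N(0,1)$ to $f$. Then
\[
Q_f(B_1)=EQ_f(B_1)+\int_0^1\theta_s\,dB_s\quad\text{with }\theta_s\in[\ls,\us].
\]
\end{lemma}

\begin{proof}
The integrand is $\theta_s=E[Q_f'(B_1)\mid B_s]$. It is therefore enough to show that the locally Lipschitz map $Q_f$ satisfies $Q_f'=\sigma+O(\delta)$ almost everywhere, uniformly. By scaling and reflection, take $\sigma=1$ and $z\ge0$, and put $x=Q_f(z)$.

The law $\nu$ lies between $N(-\delta,1)$ and $N(\delta,1)$ in likelihood ratio order. Hence
\[
e^{-\delta}\bar\Phi(x+\delta)\le\bar\Phi(z)=\int_x^\infty f\le e^\delta\bar\Phi(x-\delta).
\]
The normal hazard rate is bounded below on $[-1,\infty)$, so $x=z+O(\delta)$. With $M(z)=\bar\Phi(z)/\phi(z)=\int_0^\infty e^{-zs-s^2/2}ds$,
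\[
Q_f'(z)=\frac{\phi(z)}{f(x)}=\frac1{M(z)}\int_0^\infty\frac{f(x+s)}{f(x)}\,ds .
\]
The last integral lies between $e^{-2\delta}M(x+\delta)$ and $e^{2\delta}M(x-\delta)$. Since $\log M$ is Lipschitz on $[-1,\infty)$, we get $Q_f'(z)=1+O(\delta)$.
\end{proof}

\section{Proofs}\label{app:proofs}

We use Le Cam's two-point bound in the following form. Let $P^\pm$ be mixtures over scenarios of the laws of the data under parameters $b^\pm$, and put $\Delta=|c^\top(b^+-b^-)|/2$. The two squared losses, each capped at $2\Delta^2$, sum to at least $2\Delta^2$. Hence every estimator has maximal risk at least
\begin{equation}\label{eq:lecam}
\Delta^2\{1-d_{\rm TV}(P^+,P^-)\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}

We attach to $e=(e_t)$ a finite-valued signal $S=(S_1,\dots,S_T)$. The signal is built so that, given $S$, the drift no longer depends on the past, while the conditional laws remain admissible. Fix a small $\delta>0$ with $a_1+4\delta\le a_2$. Constants in $O(\delta)$ depend only on $a,\ls,\sigma$.

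\medskip\noindent\emph{Step 1. A bounded unbiased substitute for the drift.}
Let $z_s$ be $he_s$ truncated to $[-a_1,a_1]$, with $z_s=0$ for $s\le0$. Choose $K$ with $2a_1\sum_{k>K}|g_k|^{1/2}\le\delta$. Choose an equally spaced grid $\mathcal G$ in $[-a_1,a_1]$, containing both endpoints, with mesh at most $\delta/\sum_k|g_k|$. Let $R(z)$ be the random rounding of $z$ to its neighbours in $\mathcal G$ that has mean $z$.

For a small $\alpha>0$, let $p_t(\cdot\mid e_{<t})$ be the law of a vector $S_t$ with the following independent components.
\begin{itemize}
\item For $k\le K$, take $S_{t,k}=R(z_{t-k})$, and then with probability $\alpha$ replace it by a uniform point of $\mathcal G$. This is randomized response \cite{Wa}.
\item For $K<k<t$, let $S_{t,k}=\pm1$ have mean $\sign(g_k)|g_k|^{1/2}z_{t-k}/(2a_1)$.
\end{itemize}
Thus
\begin{equation}\label{eq:product}
p_t(s\mid e_{<t})=\prod_kp_{t,k}(s_k\mid e_{t-k}),
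\end{equation}
where the factors with $k\ge t$ do not depend on $e$. Each factor is positive. Its logarithm is $hL_k$-Lipschitz in $e_{t-k}$, with $L_k$ independent of $t$ and $T$, and $L_k\le|g_k|^{1/2}/a_1$ for $k>K$. So $L=\sum_kL_k<\infty$.

For $s\in\mathcal G^K$, let $\Psi_0(s)$ be $\sum_{k\le K}g_ks_k$ truncated to $[-a_1-\delta,a_1+\delta]$. Let $\mathsf N$ be the Markov operator of the replacement step, acting on functions on $\mathcal G^K$. In the supremum norm $\|\mathsf N-I\|\le2K\alpha$. Choose $\alpha$ so small that $K\alpha\le\delta$ and $\Psi=\mathsf N^{-1}\Psi_0$ satisfies $\max|\Psi-\Psi_0|\le\delta$. Define
\[
\zeta_t(s)=\Psi(s_1,\dots,s_K)+2a_1\sum_{K<k<t}|g_k|^{1/2}s_k,\qquad
m_t(e_{<t})=\sum_s\zeta_t(s)p_t(s\mid e_{<t}).
\]
Then $|\zeta_t|\le a_1+3\delta$. Since $\mathsf N\Psi=\Psi_0$,
\[
m_t=E_R\,\Psi_0\big(R(z_{t-1}),\dots,R(z_{t-K})\big)+\sum_{k>K}g_kz_{t-k},
\]
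where $E_R$ averages over the roundings.

Two outcomes of the roundings give values of $\Psi_0$ that differ by at most $\delta$. So if no component is replaced, then $|\zeta_t-m_t|\le4\delta$. Hence for \emph{every} past,
\begin{equation}\label{eq:rare}
p_t\big(\{s:|\zeta_t(s)-m_t|>4\delta\}\mid e_{<t}\big)\le\delta .
\end{equation}

Since $T\bar\Phi(\sqrt{2\ell})\to0$, with probability tending to one we have $z_t=he_t$ and $|\sum_{k\le K}g_kz_{t-k}|\le a_1$ for all $t\le T$. On this event the truncation in $\Psi_0$ is inactive for every rounding. Therefore
\begin{equation}\label{eq:exact}
P\Big(m_t=h\sum_{k<t}g_ke_{t-k}\text{ for all }t\le T\Big)\to1 .
\end{equation}

\noindent\emph{Step 2. Splitting a density.}
For given $S_{>t}=(S_{t+1},\dots,S_T)$, define the probability density
\[
\nu_t(x)\ \propto\ \phi_\sigma(x)\prod_{k=1}^{T-t}p_{t+k,k}(S_{t+k,k}\mid x).
\]
The function $\log(\nu_t/\phi_\sigma)$ is $hL$-Lipschitz. By integration by parts, the mean $\bar\nu_t$ satisfies $|\bar\nu_t|\le\sigma^2hL$. Take $T$ so large that $hL$ and $\sigma^2hL$ are at most $\delta$.

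Fix also $e_{<t}$, and abbreviate $p(s)=p_t(s\mid e_{<t})$ and $\xi_s=\zeta_t(s)-m_t$. Thus $|\xi_s|\le2a$ and $\sum_sp(s)\xi_s=0$. We construct probability densities $f_s$ such that
\begin{equation}\label{eq:split}
\sum_sp(s)f_s=\nu_t,\qquad \int xf_s(x)\,dx=\bar\nu_t+\xi_s .
\end{equation}

Call $s$ \emph{rare} if $|\xi_s|>4\delta$, and \emph{common} otherwise. For rare $s$, let $f_s$ be the $N(\bar\nu_t+\xi_s,\ls^2)$ density. Because $\ls<\sigma$ and $\nu_t(x)\ge C^{-1}e^{-|x|}\phi_\sigma(x)$, we have $f_s\le C\nu_t$, with $C$ depending only on $a,\ls,\sigma$. By \eqref{eq:rare},
\[
\nu'=\Big(\nu_t-\sum_{\rm rare}p(s)f_s\Big)\Big/\sum_{\rm common}p(s)
\]
is a probability density with $\nu'/\nu_t=1+O(\delta)$. Its mean $\bar\nu'$ is the $p$-weighted average of $\bar\nu_t+\xi_s$ over common $s$.

Let $x_0$ be the median of $\nu'$, and let $d=\int|x-x_0|\nu'(x)\,dx$. As $\nu'$ is bounded, $d$ is bounded away from zero. For common $s$ put
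\[
f_s(x)=\nu'(x)\Big\{1+\frac{\bar\nu_t+\xi_s-\bar\nu'}{d}\,\sign(x-x_0)\Big\}.
\]
Then \eqref{eq:split} holds, and $f_s/\nu_t=1+O(\delta)$ for common $s$. If $\delta$ is small enough, Lemma~\ref{lem:embed} applies to every common $f_s$. Its conclusion holds for rare $s$ with $\theta\equiv\ls$.

From now on write $f_t(x\mid e_{<t},S_{\ge t})$ for the density $f_s$ with $s=S_t$. The explicit formulas show that it is jointly measurable.

\medskip\noindent\emph{Step 3. One joint law with two factorizations.}
Define
\[
\pi(e,S)=\prod_{t=1}^T\phi_\sigma(e_t)\ \prod_{t=1}^T\frac{p_t(S_t\mid e_{<t})\,f_t(e_t\mid e_{<t},S_{\ge t})}{\nu_t(e_t)} .
\]
The $t$th fraction does not involve $S_1,\dots,S_{t-1}$, and by \eqref{eq:split} its sum over $S_t$ is one. Summing over $S_1,S_2,\dots,S_T$ in this order shows that $\pi$ is a probability density, and that under $\pi$ the $e_t$ are independent $N(0,\sigma^2)$.

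On the other hand, grouping the factors in \eqref{eq:product} by the variable $e_t$ on which they depend gives
\[
\prod_t\phi_\sigma(e_t)\,p_t(S_t\mid e_{<t})=Z(S)\prod_t\nu_t(e_t)
\]
for some $Z(S)>0$ that does not depend on $e$. Hence
\[
\pi(e,S)=Z(S)\prod_{t=1}^Tf_t(e_t\mid e_{<t},S_{\ge t}).
\]
So $S$ has law $Z$, and $f_t$ is the conditional density of $e_t$ given $S$ and $e_{<t}$. By \eqref{eq:split}, the conditional mean of $u_t:=\mu_0+e_t+m_t$ is
\[
\eta_t:=\mu_0+\bar\nu_t+\zeta_t(S_t).
\]
This is a function of $S$ alone, and $|\eta_t-\mu_0|\le a_1+4\delta\le a_2$.

For each fixed value of $S$, generate $e_t=Q_{f_t}(B_t-B_{t-1})$ recursively. By Step 2, $u_t-\eta_t=\int_{t-1}^t\theta\,dB$ with $\theta\in[\ls,\us]$. This is a scenario in $\cP^\circ$. Mixing over $S$ with weights $Z$ and using \eqref{eq:exact} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bound.} We use Theorem~\ref{th:upper}, whose proof is independent of this one. Its exceptional event contributes $O(\ell^2T^{-2})$ to the risk. So for fixed $m\ge q$ and $\delta$,
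\[
\limsup_{T\to\infty}\ \ell\sup_{b\in U_\rho}\mathbb E_b[(\hat\gamma_T-c^\top b)^2]\le\frac{(1+\delta)^2a^2}{2(1-\delta)^2\ls^2}\sup_{b\in U_\rho}c^\top\Gamma_m(b)^{-1}c .
\]
The matrix $\Gamma_m(b)$ is continuous in $b$. Let $\rho\to0$, then $m\to\infty$ and $\delta\to0$.

\emph{Lower bound.} We may assume $c^\top V(\beta)c>0$. Let $v$ attain \eqref{eq:V}, so that $\sum g_k^2=1$. The function $G(z)=\sum g_kz^k$ is rational and has square-summable coefficients. It therefore has no pole in the closed unit disc, and $g_k$ decays geometrically.

Take $a_1<a_2<a$ and $\sigma\in[\ls,\us]$, and put $h=a_1/(\sigma\sqrt{2\ell})$ and $b^\pm=\beta\pm hv$. Since $\chi_{b^\pm}=\chi_\beta(1\mp hG)$, for large $T$ the parameters $b^\pm$ have the same roots of modulus at least one as $\beta$. Thus $b^\pm\in U_\rho$.

Let $P^0$ be the law of the data with parameter $\beta$ and $u_t=\mu_0+e_t$, where the $e_t$ are independent $N(0,\sigma^2)$. Under $P^0$, \eqref{eq:ma} gives
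\begin{equation}\label{eq:resid}
y_t-(b^\pm)^\top x_t=\mu_0+e_t\mp h\sum_{k<t}g_ke_{t-k}\mp hd_t,\qquad d_t=v^\top A^{t-1}x_1+\mu_0\sum_{k<t}g_k .
\end{equation}
The deterministic sequence $d_t$ is bounded, because $x_1$ is a linear combination of $H,\dots,A^{q-1}H$. Given $b^\pm$, the residuals \eqref{eq:resid} determine the data.

For (i), take $\theta\equiv\sigma=\ls$, and let $\eta_t$ be the projection of $\mu_0\mp h\sum_{k<t}g_k\varepsilon_{t-k}\mp hd_t$ on $[\lmu,\umu]$. With probability tending to one, the projection is inactive for all $t\le T$.

For (ii), take $\sigma\in(\ls,\us)$, apply Lemma~\ref{lem:key} to $(\mp g_k)$, and add $\mp hd_t$ to the intercepts. They stay deterministic, and they lie in $[\lmu,\umu]$ for large $T$.

In both cases we obtain laws $P^\pm$ under $b^\pm$ with $d_{\rm TV}(P^\pm,P^0)\to0$. By \eqref{eq:lecam} the min-max risk is at least $(1-o(1))\,a_1^2\,c^\top V(\beta)c/(2\sigma^2\ell)$. Let $a_1\uparrow a$ and, in (ii), $\sigma\downarrow\ls$. \qed

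\subsection{Proof of Theorem~\ref{th:gauss}}\label{pf:gauss}

High moments separate a Gaussian variance from a bounded mean. Kotekal \cite{Ko} obtains the same rate for estimating the variance of independent observations with bounded means. We use this idea on pairs of residuals.

Write $\sigma=\ls=\us$, and let $U$ be a closed ball of stable parameters. Let $b_0\in U$ be the true parameter, $b\in U$ a candidate, and $v=b_0-b$. For $1\le j\le q$, a choice of sign, and $q<t\le T$, put
\[
X_t=(y_t-b^\top x_t)\pm(y_{t-j}-b^\top x_{t-j}).
\]
We have $y_t-b^\top x_t=u_t+v^\top x_t$, and the intercepts are deterministic. By \eqref{eq:ma} for $b_0$, the vector $(X_t)$ is Gaussian, its covariance matrix has bounded operator norm, and $|EX_t|\le M$ for a constant $M$. Moreover,
\[
d_t:=\operatorname{Var}X_t-2\sigma^2=\pm2\sigma^2g_j(v)+O(|v|^2).
\]
All these bounds are uniform over $U$ and $\cP^\circ$. Also $\max_{j\le q}|g_j(v)|\ge|v|/C$. So if $U$ is small, then $|d_t|\le C|v|$ always, and some choice of $j$ and sign gives $d_t\ge|v|/C$ for all $t$.

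Let $k=\lfloor\ell/(5\log\ell)\rfloor$. Define the Hermite polynomial $W(x)=E(x+i\sqrt2\sigma Z)^{2k}$, with $Z$ standard normal. Then
\[
EW(X_t)=\sum_{l=0}^k\binom{2k}{2l}(2l-1)!!\,(EX_t)^{2k-2l}d_t^{\,l}.
\]
This is at most $(M+\sqrt{2k|d_t|})^{2k}$ in absolute value. If $d_t\ge0$, it is at least $k!\,d_t^k\ge(kd_t/3)^k$.

By the Gaussian Poincar\'e inequality, the time average of $W(X_t)$ has variance at most
\[
CT^{-1}\max_tEW'(X_t)^2\le T^{-1}(Ck)^{2k+1}\le T^{-1/2}
\]
for large $T$. Take a $1/\ell$-net of $U$ with $O(\ell^q)$ points. With probability $1-O(\ell^qT^{-1/2})$, all the averages for all net points are within $1$ of their means.

Accept a net point if its $2q$ averages are at most $(M+1)^{2k}+1$. On the event just described, the net point nearest to $b_0$ is accepted, because $k/\ell\to0$. Every accepted point satisfies $(k|v|/(3C))^k\le(M+1)^{2k}+2$, so $|v|=O(1/k)$. Report $c^\top b$ for the first accepted point $b$, or $c^\top\beta$ if there is none. The risk is $O(k^{-2})$. \qed

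\subsection{Proof of Theorem~\ref{th:upper}}\label{pf:upper}

Constants are uniform over $\beta\in\cB_\kappa$ and $P\in\cP$, and $T$ is large. Each of the finitely many events imposed below fails with probability $O(T^{-3})$. By \eqref{eq:exp} we may assume $|u_t|+|\varepsilon_t|\le\ell$ for all $t\le T$. Put $\psi(z)=\sign(z)(|z|-1)^+$ and
\[
\mathcal D=\Big\{(v,v_0)\in\R^{q+1}:\ \sum_{t\le T}\psi(v^\top x_t+v_0)^2\le\ell^2\Big\}.
\]
The Lagrange multiplier of \eqref{eq:prog} will lie in this random set. We first cover $\mathcal D$ by a deterministic net of polynomial size, even when $x_t$ grows exponentially.

\medskip\noindent\emph{Step 1. A crude bound and feasibility.}
Apply Lemma~\ref{lem:tail} successively in disjoint blocks of length $q$. We may then assume that for each $\iota\in\{\pm1\}^q$ there is $t\in(q,T]$ with $\iota_ju_{t-j}\ge1$ for all $j\le q$. For $t>q$,
\[
x_t-\sum_{j=1}^q\beta_jx_{t-j}=(u_{t-1},\dots,u_{t-q})^\top .
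\]
So if $|v^\top x_t+v_0|\le M$ for all $t\le T$, then $|\sum_jv_ju_{t-j}+\chi_\beta(1)v_0|\le(1+|\beta|_1)M$ for $q<t\le T$. Comparing the sign pattern of $v$ with its opposite gives $|v|_1\le(1+|\beta|_1)M$.

The case $M=0$ shows that the vectors $(x_t,1)$ span $\R^{q+1}$, so \eqref{eq:prog} is feasible. On $\mathcal D$ we can take $M=1+\ell$. Together with the constraint at $t=1$, this gives $|v|+|v_0|\le C\ell$.

\medskip\noindent\emph{Step 2. Explosive components cannot be held back.}
Write $x_1=f_1(A)H$ with $\deg f_1<q$, and put $f_{t+1}(z)=zf_t(z)+u_t$. Then $x_t=f_t(A)H$. For a root with $|\lambda|\ge1+\kappa$, let $Z_t=f_t(\lambda)$, so that $Z_{t+1}=\lambda Z_t+u_t$. Let $J(z)=\min(1,D/|z|)$ for a large constant $D$.

If $|Z_t|>D$, split according to whether $|u_t|\le\kappa|Z_t|/2$ and use Markov's inequality. This gives
\[
E[J(Z_{t+1})\mid\F_{t-1}]\le\Big(\frac1{1+\kappa/2}+\frac C{\kappa D}\Big)J(Z_t).
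\]
Fix $D$ so that the factor is less than one. If $|Z_t|\le D$, Lemma~\ref{lem:tail} shows that $|Z_{t+1}|\ge2D$ with conditional probability bounded away from zero. Thus $EJ(Z_t)\le\varrho^{t-1}$ for some $\varrho<1$.

We may therefore assume $|Z_{t_0}|\ge T$ at a deterministic time $t_0\le C\ell$. Then $|Z_t|\ge|\lambda|^{t-t_0}(T-\ell/\kappa)$ for $t_0\le t\le T$. With $f=f_{T-q+1}$, we conclude that
\begin{equation}\label{eq:escape}
|f(\lambda)|\ge T^{-C_1}|\lambda|^T\quad\text{for every root with }|\lambda|>1 .
\end{equation}

\noindent\emph{Step 3. The net.}
The polynomial $f$ has degree less than $T$ and coefficients bounded by $\ell$. Let $\mathcal O$ be the union of the discs of radius $T^{-C_1-4}$ around the roots with $|\lambda|>1$. On the disc around $\lambda$ we have $|f'|\le CT^2\ell|\lambda|^T$. By \eqref{eq:escape}, it follows that $|z^k/f(z)|\le CT^{C_1}$ on the closure of $\mathcal O$ for $0\le k\le T$. Cauchy's formula gives
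\[
A^k=\frac1{2\pi i}\oint_{|z|=1+1/T}z^k(z-A)^{-1}dz+f(A)\,\frac1{2\pi i}\oint_{\partial\mathcal O}\frac{z^k}{f(z)}(z-A)^{-1}dz .
\]
By Cramer's rule, $\|(z-A)^{-1}\|\le C(\min_i|z-\lambda_i|)^{-q}$ on these contours. So both integrals have norm at most $T^C$.

For $(v,v_0)\in\mathcal D$ and $0\le j<q$, Step 1 gives
\[
v^\top f(A)A^jH=v^\top A^jx_{T-q+1}=v^\top x_{T-q+1+j}+O(\ell|v|)=O(\ell^2).
\]
Hence $|v^\top f(A)|\le C\ell^2$. It follows that on $\mathcal D$,
\[
\mathsf n(v,v_0):=|v_0|+\max_{0\le k\le T}|v^\top A^k|\le T^{C_2}.
\]
Now $\mathsf n$ is a deterministic norm on $\R^{q+1}$. Its ball of radius $T^{C_2}$ has a $T^{-5}$-net $\mathcal N$ in this norm with at most $T^{C_3}$ points.

For all $(v,v_0)$, \eqref{eq:ma} gives $\max_{t\le T}|v^\top x_t+v_0|\le T^2\mathsf n(v,v_0)$. Also $\|v\|_{m,\beta}\le\ell\,\mathsf n(v,v_0)$ for $m\le\ell^2$. So replacing a point of $\mathcal D$ by its nearest net point changes each $v^\top x_t+v_0$, and each such $\|v\|_{m,\beta}$, by at most $T^{-3}$. In particular, that net point satisfies
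\begin{equation}\label{eq:net}
\sum_t\psi(v^\top x_t+v_0)^2\le4\ell^2 .
\end{equation}

\noindent\emph{Step 4. The errors.}
For a fixed net point, $\psi(v^\top x_t+v_0)$ is $\F_{t-1}$-measurable. Apply \eqref{eq:exp} on the event \eqref{eq:net}, take a union bound over $\mathcal N$, and use the approximation in Step 3. We obtain
\begin{equation}\label{eq:noise}
\sup_{(v,v_0)\in\mathcal D}\Big|\sum_t\psi(v^\top x_t+v_0)\varepsilon_t\Big|\le C\ell^{3/2}.
\end{equation}

\noindent\emph{Step 5. Excursions.}
Fix a net point and $m\in[q,\ell^2]$, and put $z=(1-\delta)\sqrt{2\ell}$. For $s=1,1+m,1+2m,\dots$ with $s+m\le T$,
\[
v^\top x_{s+m}+v_0=F_s+\sum_{k=1}^mg_k(\eta_{s+m-k}-\mu_0)+\sum_{k=1}^mg_k\varepsilon_{s+m-k},
\]
where $F_s$ is $\F_{s-1}$-measurable. The middle term is at most $a\sqrt m\,\|v\|_{m,\beta}$ in absolute value.

Call $s$ a success if the last term, multiplied by the sign of $F_s$, is at least $z\ls\|v\|_{m,\beta}$. Here the sign is taken to be $+1$ if $F_s=0$. By Lemma~\ref{lem:tail}, a success has conditional probability at least $T^{-(1-\delta)^2}/(C\sqrt\ell)$. There are at least $T/(2\ell^2)$ blocks, and $1-(1-\delta)^2>\delta$. So the number of successes stochastically dominates a binomial variable with mean at least $2T^\delta$. It is at least $T^\delta$ except with probability $\exp(-T^\delta/4)$. We may assume this for all net points and all $m$.

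At each success, $|v^\top x_{s+m}+v_0|\ge\|v\|_{m,\beta}(z\ls-a\sqrt m)$. For a net point satisfying \eqref{eq:net}, the right side is therefore at most $1+2\ell T^{-\delta/2}$. By Step 3,
\begin{equation}\label{eq:exc}
\|v\|_{m,\beta}\,(z\ls-a\sqrt m)\le1+\delta\quad\text{for all }(v,v_0)\in\mathcal D .
\end{equation}

\noindent\emph{Step 6. Conclusion.}
The minimizer $w$ of \eqref{eq:prog} is nonzero. The optimality conditions give $(v,v_0)$ such that
\[
v^\top x_t+v_0=s_t+\ell w_t/|w|,\qquad |s_t|\le1,\quad s_tw_t=|w_t| .
\]
Thus $\psi(v^\top x_t+v_0)=\ell w_t/|w|$, and so $(v,v_0)\in\mathcal D$. Multiplying by $w_t$ and summing gives
\[
\omega_T=c^\top v\le\{c^\top\Gamma_m(\beta)^{-1}c\}^{1/2}\|v\|_{m,\beta}.
\]
With \eqref{eq:exc} this proves \eqref{eq:omega}, which is trivial when $z\ls\le a\sqrt m$. Finally, by \eqref{eq:noise},
\[
\Big|\sum_tw_ty_t-c^\top\beta\Big|=\Big|\sum_tw_t(\eta_t-\mu_0)+\sum_tw_t\varepsilon_t\Big|\le a|w|_1+C\sqrt\ell\,|w|\le a\omega_T .
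\]
Truncation does not increase the error once $\ell\ge|c^\top\beta|$. This proves \eqref{eq:ci}. \qed

\subsection{Proof of Theorem~\ref{th:unit}}\label{pf:unit}

For $\beta\in\cS$ and an integer $N>q$, let $\beta^N$ be the parameter with roots $(1-1/N)\lambda_i$.

\begin{lemma}\label{lem:compare}
For $\beta\in\cS$, $v\in\R^q$, and integers $m\ge q$ and $K\ge1$, the following hold. The constant $C$ depends only on $q$, and $C_K$ only on $q$ and $K$.
\begin{enumerate}
\item[(a)] $\|v\|_{Km,\beta}\le C_K\|v\|_{m,\beta}$.
\item[(b)] $\|v\|_{\infty,\beta^N}+N^{-1/2}\sum_k|g_k|\le C\|v\|_{N,\beta^N}$, where $g_k$ is computed under $\beta^N$.
\item[(c)] $2^{-q}\|v\|_{m,\beta^N}\le\|v\|_{m,\beta}\le(1+m/N)^q\|v\|_{m,\beta^N}$.
\item[(d)] $\|\beta-\beta^N\|_{\infty,\beta^N}\le2^qN^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge0$, let $E_j$ be the Euclidean norm of $(g_k)_{jr<k\le(j+1)r}$. If the roots have modulus at most $\Lambda$, the Cayley--Hamilton theorem for $A^r$ gives
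\[
E_j\le\{(1+\Lambda^r)^q-1\}\max_{1\le i\le q}E_{j-i},\qquad j\ge q .
\]
Taking $r=\lfloor m/q\rfloor$ proves (a). For $\beta^N$, take $r=MN$, with $M$ an integer such that $(1+e^{-M})^q\le3/2$. Then $E_j\le2^{-\lfloor j/q\rfloor}\|v\|_{qMN,\beta^N}$. Together with (a) and the Cauchy--Schwarz inequality in each block, this gives (b).

The ratio $\chi_\beta/\chi_{\beta^N}$ is the product of the $q$ factors $1-k_i(z)$, where
\[
k_i(z)=\frac{\lambda_iz/N}{1-(1-1/N)\lambda_iz},\qquad \frac1{1-k_i(z)}=1+\frac{\lambda_iz/N}{1-\lambda_iz}.
\]
The coefficient sequence of $k_i$ has absolute sum at most $1$ and Euclidean norm at most $N^{-1/2}$. The first $m$ coefficients of $1/(1-k_i)$ have absolute sum at most $1+m/N$. Young's convolution inequality and \eqref{eq:ma} now give (c). Under $\beta^N$, the vector $\beta-\beta^N$ has generating function $1-\prod_i(1-k_i)$, and telescoping gives (d).
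\end{proof}

\emph{Proof of (i).} Apply Theorem~\ref{th:upper} with $\delta=1/2$ and $m=\lfloor\min\{1,\ls^2/(8a^2)\}\ell\rfloor$. The factor multiplying $\omega_T$ in \eqref{eq:omega} is at least $\ls\sqrt{\ell/8}$. By (a), $\omega_T\le Cr_T(\beta)$. On $\cS$, \eqref{eq:ma} gives $|g_k|\le Ck^{q-1}|v|$, so $r_T(\beta)\ge n^{-q}/C$. The contribution $O(\ell^2T^{-2})$ of the exceptional event is therefore negligible.

\emph{Proof of (ii).} Put $N=Kn$, with a constant integer $K$ chosen below. Let $v$ maximize $c^\top v$ subject to $\|v\|_{\infty,\beta^N}=1$. By (b), (c) and (a), $\|\cdot\|_{\infty,\beta^N}\le C_K\|\cdot\|_{n,\beta}$. Hence $c^\top v\ge\sqrt n\,r_T(\beta)/C_K$.

Let $G=v/\chi_{\beta^N}$. By (b), there is $h=N^{-1/2}/C\le N^{-1/2}$ such that the coefficients of $hG$ have absolute sum at most $1/2$. The parameters $\beta^N\pm hv$ have polynomials $\chi_{\beta^N}(1\mp hG)$, so they are stable. One of them, which we call $\beta'$, satisfies
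\[
|c^\top(\beta'-\beta)|\ge hc^\top v\ge r_T(\beta)/C_K .
\]
Since $|v|\le C$, we have $|\beta'-\beta|\le C/\sqrt n$. By (c) and Young's inequality,
\[
\|\cdot\|_{n,\beta}\le2^q\|\cdot\|_{n,\beta^N}\le2^{q+1}\|\cdot\|_{n,\beta'},
\]
so $r_T(\beta')\le Cr_T(\beta)$.

Let $P^0$ be the law of the data with parameter $\beta^N$ and independent $u_t\sim N(0,\ls^2)$. Let $b\in\{\beta,\beta'\}$. By (d) and \eqref{eq:ma}, the variable $(\beta^N-b)^\top x_t$ is Gaussian under $P^0$, with absolute mean and standard deviation at most $CN^{-1/2}$. This $C$ does not depend on $K$. Choose $K$ so large that these $T$ variables all lie in $[\lmu,\umu]$ with probability tending to one, uniformly in $\beta$.

Under the parameter $b$, take $\theta\equiv\ls$, and let $\eta_t$ be the projection of $(\beta^N-b)^\top x_t$ on $[\lmu,\umu]$. With the same errors, this process agrees with the one under $P^0$ until the projection is first active. Both laws are therefore within $o(1)$ of $P^0$ in total variation, and \eqref{eq:lecam} completes the proof. \qed

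\subsection{Proof of Theorem~\ref{th:test}}\label{pf:test}

Let $\tau>\tau^*$. Under $H_0$ we have $\Gamma_m=m$. Taking $m=\lfloor\ls^2\ell/(2a^2)\rfloor$ in \eqref{eq:omega} gives
\[
a\omega_T\le\frac{1+\delta+o(1)}{1-2\delta}\cdot\frac{\tau^*}{2\ell}<\frac\tau{2\ell}
\]
for small $\delta$ and large $T$. Together with \eqref{eq:ci}, this shows that the test accepts with probability at least $1-T^{-2}$. Under $H_1$, acceptance and \eqref{eq:ci} would together give $|\beta-1|<\tau/\ell$, which is false. So the error is at most $2T^{-2}$.

Let $\tau<\tau^*$, and choose $k$ with $\tau/(2a)<k<2a/\ls^2$. Under $\beta=1$, take $\theta\equiv\ls$ and $\eta_t=-a\sign(x_t)$. Then
\[
E[\cosh(kx_{t+1})\mid\F_{t-1}]\le e^{k^2\ls^2/2-ka}\cosh(kx_t)+C .
\]
The exponential factor is less than one, so $\sup_tE\cosh(kx_t)<\infty$. Hence
\[
P\Big(\max_{t\le T}|x_t|>2a\ell/\tau\Big)\le CT^{1-2ak/\tau}\to0 .
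\]
The same data satisfy the model with $\beta=1-\tau/\ell$ and intercept $\tau x_t/\ell-a\sign(x_t)$. This intercept lies in $[-a,a]$ whenever $|x_t|\le2a\ell/\tau$. Projecting it on $[-a,a]$ therefore gives a scenario under $H_1$ whose law is within $o(1)$ in total variation of the chosen law under $H_0$. \qed

\end{document}
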